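# A Short Convergence Proof for FedLGA, with Corrections to the Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLGA is a federated learning algorithm in which the aggregator extrapolates the unfinished updates of slow devices. Li, Qu, Tang and Lu state non-convex convergence bounds for it under full and partial participation. We show that these bounds are false as printed, so no proof at full strength exists. We then derive corrected bounds from one short argument. It covers both participation schemes and every learning rate allowed by the original theorems, and it needs no third derivatives or bounded gradients. The corrected bounds contain the mean-square extrapolation error explicitly. When that error has the size originally asserted, they give the advertised rates $\mathcal O\big(\frac{1+\rho}{\sqrt{ENT}}+\frac1T\big)$ and $\mathcal O\big(\frac{(1+\rho)\sqrt E}{\sqrt{TK}}+\frac1T\big)$. Here $\rho$ is the fraction of slow devices, and $E,T,N,K$ count local steps, rounds, devices and sampled devices. For FedLGA's actual extrapolation rule with bounded gradients, we prove the same dependence on $E,T,N,K$ up to an error floor. The floor vanishes for identical local objectives and is unavoidable in general.

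## I. Introduction

Federated learning (FL) [2] trains one model on data held by many devices. Each device takes several stochastic gradient steps, and an aggregator averages the results. When devices differ in speed, some of them report before finishing. Li, Qu, Tang and Lu [1] propose FedLGA, which estimates the missing part of each such update on the aggregator.

Their analysis follows that of Yang, Fang and Liu [3] for FedAvg. It unrolls a recursion for the local drift, expands several second moments, and treats device sampling in a second proof. It also relies on a lemma asserting that the estimation error is of second order in the local learning rate.

That lemma is incorrect, and so are the two theorems built on it. **This paper therefore proves corrected theorems, not the printed ones.** Its contributions are the following.

- We give one proof for both participation schemes, consisting of two short lemmas (Theorems 1 and 2). It applies to any rule for completing the unfinished updates.
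- We bound FedLGA itself without assuming that its estimates are accurate (Theorem 3).
- We give one-dimensional counterexamples that show why the statements must change.

Sec. II recalls the algorithm and the claimed bounds, and Sec. III explains the method. Sec. IV states the results and Sec. V gives the counterexamples. Sec. VI discusses earlier work and Sec. VII concludes. The Appendix proves the theorems.

## II. Background and Problem Formulation

### A. Federated Learning Objective

The goal is to minimize $f=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^n$. Write $f^0=f(w^0)$ and $f^\star=\inf f>-\infty$.

Each round has $K$ participants, and participant $k$ runs on device $i_k$. Under *full participation*, $K=N$ and $i_k=k$. Under *partial participation*, the $i_k$ are drawn independently and uniformly in each round, as in [1].

Participant $k$ starts from $w_{k,0}=w^t$ and iterates
$$w_{k,e+1}=w_{k,e}-\eta_l\big(\nabla F_{i_k}(w_{k,e})+z_{k,e}\big),$$
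where $z_{k,e}$ is the mini-batch noise. Put $\Delta_{k,e}=w_{k,e}-w^t$, following the sign convention of Algorithm 1 in [1].

### B. Problem Formulation

A set $\mathcal K_1$ of $\rho K$ slow participants stops after $E_k<E$ steps. The others form $\mathcal K_2$ and take $E_k=E$ steps. The aggregator computes
$$w^{t+1}=w^t+\frac{\eta_g}{K}\Big(\sum_{k\in\mathcal K_1}\hat\Delta_k+\sum_{k\in\mathcal K_2}\Delta_{k,E}\Big).\tag{1}$$
FedLGA uses the estimate
$$\hat\Delta_k=\Delta_{k,E_k}+G_k(\bar\Delta-\Delta_{k,E_k}),\qquad G_k=\nabla F_{i_k}(w_{k,E_k})\nabla F_{i_k}(w_{k,E_k})^{\top},\tag{2}$$
where $\bar\Delta$ is the mean update over $\mathcal K_2\ne\emptyset$.

**Table I. Notation.**

| Symbol | Definition |
|---|---|
| $\gamma$ | effective step size $\eta_g\eta_lE$ |
| $a$, $x$ | $L\gamma$ and $L\eta_lE$, where $L$ is the smoothness constant |
| $\bar\rho$ | $\max\{\rho,1/K\}$, which equals $\rho$ whenever $\rho>0$ |
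| $\nu^2$ | $\sigma_l^2/E+\sigma_g^2$ (see Assumption 3) |
| $\sigma^2$ | $\sigma_l^2/E$ for full participation, $\nu^2$ for partial participation |
| $\mathbb E_t$ | expectation given all rounds before round $t$ |
| $\Gamma_T$ | $\frac1T\sum_{t<T}\mathbb E\Vert\nabla f(w^t)\Vert^2$, an upper bound on the minimum over $t$ |

Theorem 1 of [1] concerns full participation. It assumes $x^2<\frac1{30(1+\rho)}$ and $(1+\rho)a\le1$, and bounds $\min_t\mathbb E\|\nabla f(w^t)\|^2$ by
$$\frac1{c_1}\Big[\frac{f^0-f^\star}{\gamma T}+\frac{(1+\rho)\eta_g\eta_l\sigma_l^2}{2N}+\frac52\eta_l^2EL^2(\sigma_l^2+6E\sigma_g^2)+c_2\,\mathbb E\|\nabla F_i(w^T)\|^4\Big].\tag{3}$$
Here $0<c_1<\frac12-15(1+\rho)x^2$ and $c_2=\rho M^2\tau_{\max}^2\eta_l(\eta_gL+\eta_l^3\tau_{\max}^2)/N$. The constant $M$ bounds the third derivatives, and $\tau_{\max}\le E$ bounds $E-E_k+1$.

Theorem 2 of [1] concerns partial participation. It assumes
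$$x^2\le\frac1{30(1+\rho)},\qquad(1+\rho)a\le\frac K{K-1},\qquad(1+\rho)\Big(\frac{30K^2x^2}{N^2}+\frac{a(90x^2+3)}K\Big)<1.\tag{4}$$
With parentheses placed as in its proof, the claimed bound is
$$\begin{aligned}\frac1{d_1}\Big[&\frac{f^0-f^\star}{\gamma T}+\frac{(1+\rho)L\eta_g\eta_l}{2K}(\sigma_l^2+3E\sigma_g^2)\\&+\Big(\frac{5K^2}{2N^2}+\frac{15a}{2K}\Big)(1+\rho)\eta_l^2EL^2(\sigma_l^2+6E\sigma_g^2)+d_4\,\mathbb E\|\nabla F_i(w^t)\|^4\Big],\end{aligned}\tag{5}$$
where $d_1>0$ is a constant and $d_4$ is proportional to $\rho M^2$.

Both proofs use the estimate
$$\|\hat\Delta_k-\Delta_{k,E}\|\le M\eta_l^2\tau_{\max}^2\|\nabla F_{i_k}(w^t)\|^2.\tag{6}$$
None of our theorems assumes (6).

## III. Proposed Proof Technique

### A. Design Motivation

The noise at one local step affects all later local gradients. Noise, drift and estimation error are therefore correlated, and expanding the squared update produces many cross terms.

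We avoid the expansion. A descent step depends only on the mean and variance of the update. Standard deviations obey the triangle inequality whatever the correlations, so the three parts can be bounded separately. The drifts of different participants are independent, so averaging divides their variance by $K$. This keeps the leading noise constant of [1].

### B. Decomposition of One Round

For the analysis, continue every slow trajectory to step $E$. Define
$$u_k=\nabla F_{i_k}(w^t)+\frac1E\sum_{e<E}z_{k,e},\qquad b_k=\frac1E\sum_{e<E}\big(\nabla F_{i_k}(w_{k,e})-\nabla F_{i_k}(w^t)\big).$$
Then $\Delta_{k,E}=-\eta_lE(u_k+b_k)$. Let $u$ and $b$ be the averages of $u_k$ and $b_k$ over $k$. Rule (1) becomes
$$w^{t+1}=w^t-\gamma(u+b+r),\qquad r=\frac1{K\eta_lE}\sum_{k\in\mathcal K_1}(\Delta_{k,E}-\hat\Delta_k).\tag{7}$$
Thus a round consists of an unbiased gradient estimate $u$, a drift $b$, and an estimation error $r$. We measure the last by
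$$\varepsilon_t^2=\frac1{K(\eta_lE)^2}\,\mathbb E_t\sum_{k\in\mathcal K_1}\|\hat\Delta_k-\Delta_{k,E}\|^2,\qquad\varepsilon^2=\frac1T\sum_{t<T}\mathbb E\,\varepsilon_t^2.$$

## IV. Convergence Analysis

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Unbiased gradients). Participants draw their mini-batches independently. Each $z_{k,e}$ has mean zero given the earlier rounds, the selected devices and the earlier local steps.

**Assumption 3** (Bounded variances). Under the same conditioning, $\mathbb E\|z_{k,e}\|^2\le\sigma_l^2$. Also $\|\nabla F_i(w^t)-\nabla f(w^t)\|\le\sigma_g$ for all $i$ and $t$.

These are the first three assumptions of [1], with the independence used there made explicit. In [1] the first is printed as $\|\nabla F_i(v)-\nabla f(v')\|\le L\|v-v'\|$. This forces $\nabla F_i=\nabla f$ and is presumably a misprint. It implies Assumption 1, so our theorems hold under either reading.

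### A. Convergence Analysis for Full Participation

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $x^2\le\frac1{30}$ and $(1+\rho)a\le1$. Under full participation, and for any estimates $\hat\Delta_k$ in (1),*
$$\Gamma_T\le\frac1c\Big[\frac{f^0-f^\star}{\gamma T}+\frac{(1+\bar\rho)L\eta_g\eta_l\sigma_l^2}{2N}+\frac52\eta_l^2EL^2(\sigma_l^2+E\sigma_g^2)+3\varepsilon^2\Big],$$
*where $c=\frac12-\frac52x^2\ge\frac5{12}$.*

*Proof.* See Appendix A.

**Corollary 1.** *If moreover $\eta_l=\frac1{\sqrt TEL}$ and $\eta_g=\sqrt{EN}$, then*
$$\Gamma_T=\mathcal O\Big(\frac{1+\rho}{\sqrt{ENT}}+\frac1T+\varepsilon^2\Big).$$

**Remark 1.** Theorem 1 allows every learning rate allowed in (3). It has $c>c_1$, and it has $E\sigma_g^2$ in place of $6E\sigma_g^2$. There are two corrections. The noise term gains a factor $L$, which also appears in [3], and $3\varepsilon^2$ replaces the fourth-moment term. Examples 4 and 3 show that the respective printed terms cannot stand.

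There is one further small loss, which we do not claim is necessary. When $\rho=0$, so that the method is plain FedAvg, our noise term carries the factor $1+1/N$.

### B. Convergence Analysis for Partial Participation

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $x^2\le\frac1{30}$ and $(1+\rho)a\le\min\{\frac K3,\frac K{K-1}\}$. Under partial participation, and for any estimates $\hat\Delta_k$ in (1),*
$$\Gamma_T\le\frac1d\Big[\frac{f^0-f^\star}{\gamma T}+\Big(\frac{(1+\bar\rho)L\eta_g\eta_l}{2K}+\frac52\eta_l^2EL^2\Big)(\sigma_l^2+E\sigma_g^2)+3\varepsilon^2\Big],$$
*where $d=\frac12-\max\{a-1,0\}-\frac52x^2\ge\frac1{12}$.*

*Proof.* See Appendix B.

**Corollary 2.** *If moreover $\eta_l=\frac1{\sqrt TEL}$ and $\eta_g=\sqrt{EK}$, then*
$$\Gamma_T=\mathcal O\Big(\frac{(1+\rho)\sqrt E}{\sqrt{TK}}+\frac1T+\varepsilon^2\Big).$$

**Remark 2.** Conditions (4) imply the learning-rate conditions of Theorem 2. The factor $K^2/N^2$ in (5) cannot be kept, by Example 5.

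**Remark 3.** Suppose that (6) holds and that $\mathbb E\max_i\|\nabla F_i(w^t)\|^4\le Q$ uniformly. The corollaries of [1] tacitly use such a moment bound. With their learning rates,
$$\varepsilon^2\le\rho M^2\eta_l^2E^2Q=\frac{\rho M^2Q}{L^2T},$$
so Corollaries 1 and 2 give exactly the advertised rates. This conclusion is conditional. Rule (2) need not satisfy (6), and $\varepsilon$ also includes the noise of mini-batches that a slow device never draws.

**Remark 4.** The rates hold with no accuracy assumption if (2) is replaced by the normalization $\hat\Delta_k=(E/E_k)\Delta_{k,E_k}$ of [4], with deterministic $E_k\ge E/2$. To see this, define $u_k$ and $b_k$ with $E_k$ in place of $E$, so that (7) holds with $r=0$. The bound of Lemma 2 remains valid, since it increases with the number of steps. In the variance of $u$, the term $\sigma_l^2/E$ becomes $\frac1K\sum_k\sigma_l^2/E_k\le(1+\rho)\sigma_l^2/E$. The rest of the proof is unchanged, with $\varepsilon$ replaced by $0$.

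### C. Convergence Analysis for the Outer-Product Rule

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $\rho<1$, and $\|\nabla F_i\|\le H$ everywhere. Let the $E_k$ be determined before the round's mini-batches are drawn, and let $3(1+H^2)a\le1$. Under either participation scheme, FedLGA satisfies*
$$\Gamma_T\le C\Big(\frac{f^0-f^\star}{\gamma T}+\frac{a\sigma^2}K+x^2+\rho^2\sigma_g^2\Big),$$
*where $C$ depends only on upper bounds for $H$, $\sigma_l$ and $1/(1-\rho)$.*

*Proof.* See Appendix C.

**Remark 5.** Take the learning rates of the corollaries, and keep $\rho$ bounded away from $1$. Theorem 3 then gives both advertised rates plus $\mathcal O(\rho^2\sigma_g^2)$. Under the literal smoothness assumption of [1] we may take $\sigma_g=0$, and the extra term disappears. Example 2 shows that the gradient bound cannot simply be dropped. Example 3 shows that a floor of order $\rho^2$ does occur.

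## V. Counterexamples

### A. Failure of the Theorems and Rates

Examples 1 and 2 satisfy all four assumptions of [1] under either reading. Their devices are identical, so they apply to both participation schemes.

**Example 1** (Both theorems fail). Let $N=K=E=2$ and $F_1=F_2=w^2/2$, with exact gradients. Participant 1 takes one step and participant 2 takes two. Then $\rho=\frac12$, $L=1$ and $\sigma_l=\sigma_g=M=0$. At the point $w$,
$$\Delta_{1,1}=-\eta_lw,\qquad\Delta_{2,2}=-\eta_l(2-\eta_l)w,\qquad G_1=(1-\eta_l)^2w^2.$$
One round therefore maps $w$ to
$$w\Big[1-\frac{\eta_g\eta_l}2\big(3-\eta_l+(1-\eta_l)^3w^2\big)\Big].$$
All admissible learning rates satisfy $\eta_l<1$ and $\eta_g\eta_l\le1$. We may thus choose $w^0$ with
$$(w^0)^2=\frac{4/(\eta_g\eta_l)-3+\eta_l}{(1-\eta_l)^3}>1.$$
The bracket equals $-1$, so $w^t=(-1)^tw^0$ and $f'(w^t)^2>1$ for all $t$. However, (3) and (5) tend to $0$ as $T\to\infty$, for any positive $c_1$ and $d_1$.

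**Example 2** (Both rates fail). Keep these objectives and set $w^0=1$. Add independent gradient noise with mean $0$, variance $1$ and infinite sixth moment.

Given $w^t$ and the noise of participant 2, the iterate $w^{t+1}$ is a cubic polynomial in $z_{1,0}$ with leading coefficient $\eta_g\eta_l^3/2$. Hence $\mathbb E f'(w^t)^2=\infty$ for all $t\ge1$. The minimum over $t$ equals $1$ for every $T$ and all positive learning rates.

**Example 3** (A floor with bounded gradients and no noise). Take full participation and $0<\rho\le\frac12$. Give the slow devices $F_i(w)=w$, and give the others $F_i(w)=\frac\rho{1-\rho}(\sin w-w)$. Then $f(w)=\rho\sin w$, and we may take $L=M=1$, $H=2$ and $\sigma_g=\frac32$.

At $w^0=0$ the fast devices do not move, so $\bar\Delta=0$. Every slow device has $G_k=1$, so (2) gives $\hat\Delta_k=0$. For all learning rates and all $t$,
$$w^t=0,\qquad f'(w^t)^2=\rho^2.$$
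With the learning rates of Corollary 1, (3) tends to $0$ for every fixed $M$ and $c_1$.

This example also locates the error in [1]. Here $|\hat\Delta_k-\Delta_{k,E}|=\eta_lE$, which contradicts (6) for small $\eta_l$. Replacing $G_k$ by the exact Hessian would still leave the first-order error $\eta_l(E-E_k)$.

### B. Failure of Two Coefficients

**Example 4** (The factor $L$ is needed). Let $N=E=1$, $\rho=0$ and $f=Lw^2/2$, with noise $\pm1$. Take $\eta_g\eta_l=1/L$ and $w^0=1/L$. Then $w^{t+1}=-z_{1,0}/L$, so $f'(w^t)^2=1$ for all $t$. As $T\to\infty$ and $\eta_l\to0$, (3) tends to $1/(2c_1L)$, which is below $1$ for large $L$.

**Example 5** (The factor $K^2/N^2$ is wrong). Let $K=E=2$, $\rho=0$, $\eta_l=\frac1{20}$ and $\eta_g\le1$, with exact gradients. On $[0,1]$, half of the devices have the objective $(w-1)^2/2$ and half have $w^2/4$. Extend both to smooth convex functions with bounded derivatives and $L=1$.

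Iterates that start in $[0,1]$ remain there. The mean update is affine, with fixed point
$$\bar w=\frac{2-\eta_l}{3-5\eta_l/4}\ne\frac23.$$
Start at $\bar w$. Since $f'(w)=\frac34w-\frac12$ on $[0,1]$, Jensen's inequality gives $\mathbb Ef'(w^t)^2\ge f'(\bar w)^2>0$ for all $t$, $N$ and $\eta_g$. Yet (5) tends to $0$ if first $T\to\infty$, and then $N\to\infty$ and $\eta_g\to0$.

## VI. Related Works

The bounds in [1] extend those of Yang, Fang and Liu [3], and use the drift recursion of Reddi et al. [5]. The outer-product correction goes back to delay compensation for asynchronous SGD [6].

Our basic ingredients are known. The descent inequality in terms of bias and variance appears in Ajalloeian and Stich [7]. Viewing a round as a biased gradient step is standard, and is described explicitly in [8]. Pasechnyuk-Vilensky and Takáč [9] also split local updates at the round's starting point and center them at their conditional means. Bounding the summed drift in terms of itself is the device used for FedNova by Wang et al. [4]. That paper also identifies the objective inconsistency caused by unequal step counts. Example 3 shows that FedLGA's correction does not remove it.

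The simplification here is the way these ingredients are combined in inequality (9) below. That one line handles gradient noise, device sampling, drift and estimation error, including their correlations. Table II compares the closest analyses.

**Table II. Non-convex analyses of federated averaging.**

| Work | Local rate | Global rate | Structure |
|---|---|---|---|
| Yang et al. [3] | $x\le1/8$ | $a\le1$ (full) | separate full and partial analyses |
| Li et al. [1] | $x<1/\sqrt{30(1+\rho)}$ | $(1+\rho)a\le1$ (full) | two proofs, a drift recursion, and estimate (6) |
| Jhunjhunwala et al. [10] | $x\le1/8$ | $a\le1/24$ | follows [4] |
| Wang et al. [11] | $x\le1/8$ | $a=x$ | seven lemmas to reach the descent inequality |
| This paper | $x\le1/\sqrt{30}$ | the whole range of [1] | two lemmas for both schemes |

The last two earlier works sample without replacement. The work [11] also uses weaker noise and heterogeneity assumptions. Our proof does not replace those results.

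## VII. Conclusions

The convergence theorems of [1] fail as stated, chiefly because the extrapolation error is of first order in the local learning rate. Corrected versions, valid over the original learning-rate ranges, follow from a drift estimate and a triangle inequality for standard deviations. With bounded gradients and $\rho$ bounded away from $1$, FedLGA attains the advertised rates up to a floor $\mathcal O(\rho^2\sigma_g^2)$, which cannot be removed in general.

## Appendix: Proofs

Theorems 1 and 2 follow from Lemma 1 in Appendix D, which uses only Lemma 2 in Appendix E. Theorem 3 is independent of both lemmas.

Within a round, write $w=w^t$, $g=\nabla f(w)$ and $v=(w^t-w^{t+1})/\gamma$. Put $\lambda=(1+\bar\rho)a$ and $s=\max\{a-1,0\}$. We write $|X|=(\mathbb E\|X\|^2)^{1/2}$, with the conditioning specified in each proof. Smoothness of $f$ gives
$$\frac{\mathbb E_tf(w^{t+1})-f(w)}\gamma\le-\langle g,\mathbb E_tv\rangle+\frac a2\,\mathbb E_t\|v\|^2.\tag{8}$$

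### A. Proof of Theorem 1

We may assume $\varepsilon<\infty$. Since $a\le1$, we have $s=0$ and $\lambda\le2$, so Lemma 1 applies. Take expectations, sum over $t<T$, and use $f(w^T)\ge f^\star$:
$$\Big(\frac12-s-\frac52x^2\Big)\Gamma_T\le\frac{f^0-f^\star}{\gamma T}+\frac{\lambda\sigma^2}{2K}+\frac52x^2\nu^2+3\varepsilon^2.$$
Substituting $K=N$ and $\sigma^2=\sigma_l^2/E$ gives the theorem. Corollary 1 is the case $x^2=1/T$, $a=\sqrt{EN/T}$. ∎

### B. Proof of Theorem 2

Considering $K\le4$ and $K\ge4$ separately, and using $1+\bar\rho\le(1+\frac1K)(1+\rho)$, we find
$$a\le\min\Big\{\frac K3,\frac K{K-1}\Big\}\le\frac43,\qquad\lambda\le\min\Big\{\frac{K+1}3,\frac{K+1}{K-1}\Big\}\le\frac53.$$
Thus $s\le\frac13$, $\lambda+2s\le\frac73$ and $d\ge\frac1{12}$. Sum Lemma 1 as in Appendix A, now with $\sigma^2=\nu^2$. Corollary 2 is the case $x^2=1/T$, $a=\sqrt{EK/T}$. ∎

### C. Proof of Theorem 3

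First condition on the past, the $i_k$ and the $E_k$. Let $O(y)$ denote a random vector or matrix $X$ with $|X|\le Cy$, where $C$ is as in the theorem. Put
$$g_k=\nabla F_{i_k}(w),\qquad\theta_k=\frac{E_k}E,\qquad Z_k=\frac1E\sum_{e<E_k}z_{k,e},\qquad p_k=-\frac{\Delta_{k,E_k}}{\eta_lE}.$$
The $Z_k$ are independent and centered, with $|Z_k|\le\sigma_l/\sqrt E$.

Each local step has root-mean-square length at most $\eta_l(H+\sigma_l)$. Hence $\nabla F_{i_k}(w_{k,e})=g_k+O(x)$ for $e\le E$, and
$$p_k=\theta_kg_k+Z_k+O(x),\qquad G_k=g_kg_k^\top+O(x),\qquad\|G_k\|\le H^2.$$
By Cauchy–Schwarz, $\mathbb E[G_kZ_k]=\mathbb E[(G_k-g_kg_k^\top)Z_k]=O(x)$. Set $Y_k=G_kZ_k-\mathbb E[G_kZ_k]$, and let $\bar p$ and $\bar Z$ denote averages over $\mathcal K_2$.

Since $g_j=g+O(\sigma_g)$ for every $j$, a slow participant contributes
$$p_k+G_k(\bar p-p_k)=g_k+Z_k+(1-\theta_k)(\|g\|^2-1)g+G_k\bar Z-Y_k+O(x+\sigma_g).$$
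A fast participant contributes $g_k+Z_k+O(x)$. Averaging gives $v=\alpha g+\xi+\beta$, where $\beta=O(x+\rho\sigma_g)$ and
$$\alpha=1+\frac{\|g\|^2-1}K\sum_{k\in\mathcal K_1}(1-\theta_k)\in[1-\rho,\,1+H^2],$$
$$\xi=\frac1K\sum_k(g_k-g+Z_k)+\frac1K\sum_{k\in\mathcal K_1}G_k\bar Z-\frac1K\sum_{k\in\mathcal K_1}Y_k.$$
The $Y_k$ are independent and centered, and $\bar Z$ is independent of the slow participants' $G_k$.

Now condition only on the past. All three sums in $\xi$ have mean zero, and
$$|\xi|\le\frac\sigma{\sqrt K}+\frac{H^2\sigma_l}{\sqrt{(1-\rho)KE}}+\frac{H^2\sigma_l}{\sqrt{KE}}\le\frac{C\sigma}{\sqrt K}.$$
Since $3a\alpha\le1$ and $3a\le1$, the right side of (8) is at most
$$\begin{aligned}&-\mathbb E_t[\alpha]\,\|g\|^2+\|g\|\,|\beta|+\frac{3a}2\big(\mathbb E_t[\alpha^2]\,\|g\|^2+|\xi|^2+|\beta|^2\big)\\&\qquad\le-\frac{1-\rho}4\|g\|^2+\frac{3a}2|\xi|^2+\frac3{2(1-\rho)}|\beta|^2.\end{aligned}$$
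The last step uses $\|g\||\beta|\le\frac{1-\rho}4\|g\|^2+\frac{|\beta|^2}{1-\rho}$. Take expectations and sum over $t<T$. ∎

### D. Proof of Key Lemma

**Lemma 1.** *Suppose that Assumptions 1–3 hold, $x^2\le\frac1{30}$ and $\lambda+2s\le\frac73$. Under either participation scheme,*
$$\frac{\mathbb E_tf(w^{t+1})-f(w)}\gamma\le-\Big(\frac12-s-\frac52x^2\Big)\|g\|^2+\frac{\lambda\sigma^2}{2K}+\frac52x^2\nu^2+3\varepsilon_t^2.$$

*Proof.* Condition on the past and assume $\varepsilon_t<\infty$. Write $\operatorname{sd}(X)=|X-\mathbb E_tX|$, which is a seminorm, and put $\delta^2=\frac1K\sum_k|b_k|^2$.

The pairs $(u_k,b_k)$ are independent. Orthogonality of the noise terms gives $\operatorname{sd}(u_k)\le\sigma$. The three parts of $v=u+b+r$ in (7) therefore satisfy:

- $\mathbb E_tu=g$ and $\operatorname{sd}(u)\le\sigma/\sqrt K$;
- $\|\mathbb E_tb\|\le\delta$ and $\operatorname{sd}(b)\le\delta/\sqrt K\le\sqrt{\bar\rho}\,\delta$;
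- $|r|\le\sqrt\rho\,\varepsilon_t$, by Cauchy–Schwarz over the $\rho K$ slow participants.

Put $m=\mathbb E_tv$ and $B=\delta+\varepsilon_t$. The triangle inequality and Cauchy–Schwarz give
$$\|m-g\|\le B,\qquad\operatorname{sd}(v)^2\le\Big(\frac\sigma{\sqrt K}+\sqrt{\bar\rho}\,B\Big)^2\le(1+\bar\rho)\Big(\frac{\sigma^2}K+B^2\Big).\tag{9}$$
Twice the right side of (8) equals
$$-\|g\|^2+\|m-g\|^2+(a-1)\|m\|^2+a\operatorname{sd}(v)^2.$$
By (9) and $\|m\|^2\le2\|g\|^2+2B^2$, this is at most
$$-(1-2s)\|g\|^2+\frac{\lambda\sigma^2}K+(1+2s+\lambda)B^2.$$
Finally, $B^2\le\frac94\delta^2+\frac95\varepsilon_t^2$ by Cauchy–Schwarz, because $\frac49+\frac59=1$. Lemma 2 then bounds the last term:
$$(1+2s+\lambda)B^2\le\frac{10}3B^2\le5x^2(\|g\|^2+\nu^2)+6\varepsilon_t^2.\qquad∎$$

### E. Proof of Auxiliary Lemma

**Lemma 2.** *If Assumptions 1–3 hold and $x^2\le\frac1{30}$, then*
$$\frac1K\sum_k\mathbb E_t\|b_k\|^2\le\frac23x^2(\|g\|^2+\nu^2).$$

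*Proof.* Condition on the past and on $i_k$. Write $F=F_{i_k}$ and set
$$h_e=\nabla F(w_{k,e})-\nabla F(w),\qquad D^2=\frac1E\sum_{e<E}|h_e|^2,\qquad R^2=\|\nabla F(w)\|^2+\frac{\sigma_l^2}E.$$
The local iterates are square integrable, so $D<\infty$. By definition,
$$\frac{w-w_{k,e}}{\eta_l}=\Big(e\nabla F(w)+\sum_{j<e}z_{k,j}\Big)+\sum_{j<e}h_j.$$
The first term has mean square at most $eER^2$, by orthogonality. The second has mean square at most $eED^2$, by Cauchy–Schwarz. Hence $|h_e|\le L\eta_l\sqrt{eE}\,(R+D)$.

Squaring and averaging over $e<E$ gives
$$D\le\frac x{\sqrt2}(R+D).$$
Since $(1-x/\sqrt2)^2\ge(1-1/\sqrt{60})^2>\frac34$, we obtain $|b_k|^2\le D^2\le\frac23x^2R^2$.

Now average over $i_k$ and $k$. Under both schemes, the average of $\|\nabla F_{i_k}(w)\|^2$ is $\frac1N\sum_i\|\nabla F_i(w)\|^2\le\|g\|^2+\sigma_g^2$. ∎
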